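# A Sharp Tradeoff Between Size and Stability for Disjunctive Systems of Quasiconvex and Quasiconcave Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greenberg and Pierskalla gave conditions under which a region defined by nested unions and intersections of inequalities varies continuously with the constraints. We ask what it costs to obtain a prescribed rate of continuity by describing the same region differently. Distances are taken in the maximum norm, each constraint is 1-Lipschitz and quasiconvex or quasiconcave, and size is the number of occurrences of constraints. We construct a finite union of boxes in $\mathbb R^n$ with the following property. For every $\kappa\ge1$, a description in which an error $\delta$ moves the region by at most $\kappa\delta$ must have size at least $\frac12e^{cn/\kappa}$, where $c>0$ is an absolute constant. Conversely, $O(n^6e^{14n/\kappa})$ linear constraints suffice. Polynomial size is therefore possible exactly when $\kappa$ is at least of order $n/\log n$. The lower bound permits any number of alternations. It also bounds the dimension of infinite index sets on which the constraints depend in a Lipschitz manner.

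**Key Words.** Stability of infinite programs, disjunctive constraints, error bounds, quasiconvex functions, formula size.

## 1. Introduction

A computer tests a constraint only to within some tolerance. The points it accepts form a perturbed feasibility region, and one would like this region to be near the intended one. How near it is depends on the inequalities chosen to describe the region. A modeler who is dissatisfied with one description is free to look for another.

Greenberg and Pierskalla (Ref. 1) studied regions of the form

$$\sigma(\bar g)=\bigcup\bigcap\cdots\bigcup\bigcap\,\{x\in S\mid \bar g_\gamma(x)\le0\}.$$

Under regularity conditions, they reduced the stability of such a system to that of one function, obtained by writing inf for each union and sup for each intersection. They gave particular attention to quasiconvex, concave, and isotonic constraints. Their conclusions are qualitative, and the length of the expression plays no part in them.

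It is natural to seek a quantitative improvement. Suppose that a region has a short stable description. Does it also have a short description in which an error $\delta$ displaces the region by only a modest multiple $\kappa\delta$? For a closed convex region, outward displacement is easily controlled: the distance to the region is a single convex constraint with $\kappa=1$.

We show that no such improvement is possible for disjunctive systems, and we determine the cost. With the maximum norm and 1-Lipschitz quasiconvex or quasiconcave constraints, the least size $L_\kappa(P_n)$ of a description of a certain multiple-choice region $P_n\subset\mathbb R^n$ satisfies

$$\tfrac12e^{cn/\kappa}\le L_\kappa(P_n)\le Cn^6e^{14n/\kappa}\qquad\text{for all }\kappa\ge1.$$

Thus $P_n$ has a stable linear description of polynomial size, but every fixed $\kappa$ requires size exponential in $n$. This is so although an arbitrary intersection of convex constraints, even an infinite one, may be counted as one constraint. The upper bound comes from a construction valid for every region defined by a monotone condition on the inequalities $x_i\le0$.

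## 2. Background and Notation

Let $S=[-1,1]^n$. Distances and Lipschitz constants refer to the maximum norm $\|\cdot\|$ unless otherwise stated. For $P\subset S$, put

$$\eta_\epsilon(P)=\{x\in S\mid \operatorname{dist}(x,P)\le\epsilon\}.$$

A *system* $\bar g$ is a finite rooted tree whose internal nodes are labeled $\cup$ or $\cap$ and whose leaves $\gamma$ carry constraints $\bar g_\gamma:S\to\mathbb R$. Its *size* is the number of leaves, so repeated constraints and repeated subexpressions are counted each time they occur. Its region $\sigma(\bar g)$ is formed from the sets $\{\bar g_\gamma\le0\}$ according to the labels. Writing min for $\cup$ and max for $\cap$ gives the *reduced function* $G$ of Ref. 1, and $\sigma(\bar g)=\{x\in S\mid G(x)\le0\}$.

For another system $g$ on the same tree, let

$$\rho(g,\bar g)=\max_\gamma\sup_{x\in S}|g_\gamma(x)-\bar g_\gamma(x)|.$$

We write $\bar g-\delta$ for the system in which $\delta$ is subtracted from every constraint.

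Let $\kappa\ge1$. We call $\bar g$ a *$\kappa$-stable description* of $P$ if $\sigma(\bar g)=P$ and, for all sufficiently small $\delta>0$ and all $g$ with $\rho(g,\bar g)\le\delta$,

$$\sigma(g)\subset\eta_{\kappa\delta}(P),\tag{usc}$$

$$P\subset\eta_{\kappa\delta}(\sigma(g)).\tag{lsc}$$

These are the two semicontinuity properties of Ref. 1, with a rate. Together they imply that the optimal value of every 1-Lipschitz objective changes by at most $\kappa\delta$.

Two restrictions are needed for the question to have content. First, rescaling the constraints rescales $\kappa$. We therefore call a system *normalized* if every constraint is 1-Lipschitz. Second, the shape of the constraints must be limited, since otherwise $G$ itself would be a description of size one. A normalized system is *admissible* if each constraint is quasiconvex, quasiconcave, or differentiable at the origin. The three types may be mixed. Let $L_\kappa(P)$ be the least size of an admissible $\kappa$-stable description of $P$.

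The closest earlier results known to us are the following.

(1) Evans and Gould (Ref. 2) characterized qualitative stability for finite intersections, and Ref. 1 treats infinite and disjunctive systems. Finite linear systems with a nonempty region satisfy (usc) for some $\kappa$, by results of Hoffman and Robinson (Refs. 3–4). Exact Lipschitz bounds are known for infinite linear and convex intersections (Ref. 5). These results concern a given description.

(2) If the only constraints allowed are $x_i\le0$, a system is a monotone Boolean formula. Lower bounds $2^{\Omega(\sqrt n)}$, $2^{\Omega(n/\log n)}$, and $2^{\Omega(n)}$ for explicit functions are due to Raz and Wigderson, Göös and Pitassi, and Pitassi and Robere, respectively (Refs. 6–8). Ikenmeyer et al. (Ref. 9) transferred monotone lower bounds to circuits with negations that must tolerate undetermined inputs. These bounds do not allow general linear or convex constraints, and they have no parameter corresponding to $\kappa$.

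(3) Berkowitz (Ref. 10), for slice functions, and Hrubeš (Ref. 11), for computations sensitive to a small parameter, showed that monotone computation can simulate general computation. Our upper bound is in this spirit, as is the construction in Ref. 9 for a bounded number of undetermined inputs.

(4) Approximating the maximum-norm distance between two vectors within a factor $\kappa$ requires randomized communication $\Omega(n/\kappa^2)$ (Ref. 12). We do not use this related tradeoff. Our argument is analytic and yields the exponent $n/\kappa$.

Section 3 gives the upper bound, Section 4 the lower bound, and Section 5 the extension to infinite index sets. Proofs are collected in the Appendix.

## 3. Isotonic Regions

Let $n\ge2$, and let $\phi$ be a nonconstant monotone Boolean function, regarded as a function of subsets $A\subset\{1,\dots,n\}$. Define

$$\beta(x)=\min_{\phi(A)=1}\ \max_{i\in A}x_i,\qquad P(\phi)=\{x\in S\mid\beta(x)\le0\}.$$

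The function $\beta$ is isotonic and 1-Lipschitz on $\mathbb R^n$, and its value is always one of the coordinates. It commutes with any nondecreasing map applied to all coordinates. Moreover,

$$\beta(x)\le t\iff\phi(\{i\mid x_i\le t\})=1,$$

and the same holds with both inequalities strict.

Suppose that $\phi$ has a Boolean formula with $s$ leaves, built by AND and OR from variables and *negated* variables. A negated variable stands for a strict inequality $x_i>0$, so this formula does not directly give a system. It does allow us to separate two different levels of $\beta$.

**Lemma 3.1.** For every integer $K\ge2$, there is a min–max expression $H$ with at most $s\lceil n(\log K)e^{2n/K}\rceil$ leaves such that

$$\beta(y)\le0\Rightarrow H(y)\le0,\qquad \beta(y)\ge1\Rightarrow H(y)\ge1.$$

Each leaf has the form $2Ky_i-2a$ or $2+2a-2Ky_i$, with $a\in\{0,\dots,K-1\}$.

Letting two of the coordinates serve as the levels 0 and 1 turns this separation into an exact representation.

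**Theorem 3.1.** For every $\kappa\ge1$, there is a normalized system of size at most $4n^4s\,e^{14n/\kappa}$ whose reduced function is $\beta/\kappa$. Each constraint is a homogeneous linear function of at most three variables. The system describes $P(\phi)$ and satisfies (usc) and (lsc) for all $0<\delta\le1/\kappa$.

In particular, with $\kappa=n$, a short Boolean formula always gives a short stable description. Hence the monotone lower bounds in (2) do not carry over to general linear constraints without some control of $\kappa$.

## 4. Multiple-Choice Region

There is a constant $0<h\le1$ such that, for every even $N\ge4$, some simple 3-regular graph $(V,E)$ on $N$ vertices has the following property: at least $h|U|$ edges leave each set $U$ of at most $N/2$ vertices. For large $N$, see Bollobás (Ref. 13). For the finitely many remaining $N$, take any connected 3-regular graph and decrease $h$.

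Fix such a graph and orient its edges. Put $I=V\cup E$. For a vector $w$ indexed by $I$, write

$$(\partial w)_v=\sum_{e\text{ entering }v}w_e-\sum_{e\text{ leaving }v}w_e,\qquad\text{so that}\quad\sum_{v\in V}(\partial w)_v=0.$$

For each $i\in I$, take a group of eleven variables $x_{i,0},\dots,x_{i,10}$. There are $n=55N/2$ variables in all. A *selection* is a vector $j\in\{0,\dots,10\}^I$. Let $r_v(j)$ be the integer nearest to $[2j_v-(\partial j)_v]/11$, and call $j$ *even* if $\sum_vr_v(j)$ is even. Define

$$P_n=\bigcup_{j\text{ even}}\ \bigcap_{i\in I}\{x\in S\mid x_{i,j_i}\le0\}.$$

One inequality must be met in each group, subject to a parity condition on the choices. We have $P_n=P(\phi_n)$, where $\phi_n(A)=1$ if $A$ contains all the pairs $(i,j_i)$ of some even selection. From now on, $\beta$ is the function associated with $\phi_n$.

**Lemma 4.1.** The function $\phi_n$ has a Boolean formula with $O(n^2)$ leaves.

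For the lower bound, we test a description on a continuous family of points. Let $\mathbb T=\mathbb R/\mathbb Z$, and let $|t|_{\mathbb T}$ be the distance from $t$ to the nearest integer. Consider the compact group

$$X=\{\xi\in\mathbb T^I\mid 2\xi_v=(\partial\xi)_v\text{ for all }v\in V\},$$

with the maximum metric and its invariant probability measure. Summing the equations shows that $\sum_{v\in V}\xi_v$ is $0$ or $1/2$. Denote the corresponding parts of $X$ by $X_0$ and $X_1$. This is a continuous version of the Tseitin parity construction used in Ref. 7, with a circle in place of the cyclic group of order four.

For $u\in V$, let $\xi^u$ be obtained by adding $1/2$ to $\xi_u$. This *flip* is a translation of $X$ that exchanges $X_0$ and $X_1$, so each part has measure $1/2$. We write $\xi^{uv}=(\xi^u)^v$. Define a 1-Lipschitz map $x:X\to S$ by

$$x(\xi)_{i,a}=|\xi_i-a/11|_{\mathbb T}-1/22.$$

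**Lemma 4.2.** We have $\beta(x(\xi))\le0$ on $X_0$ and $\beta(x(\xi))>1/22$ on $X_1$.

Near each of its points, $X$ is a translate of a neighborhood of zero in the space

$$W=\{w\in\mathbb R^I\mid 2w_v=(\partial w)_v\text{ for all }v\in V\}.$$

By Rademacher's theorem, a Lipschitz function $F$ on $X$ has a differential $dF(\xi):W\to\mathbb R$ almost everywhere. Its operator norm $|dF|$ is at most the Lipschitz constant of $F$. Below, $\mathbb E$ denotes the average over independent uniformly chosen vertices.

**Lemma 4.3.** For every Lipschitz function $F$ on $X$,

$$\mathbb E_{u,v}\int_X|F(\xi^{uv})-F(\xi)|\,d\xi\le\frac3{hN}\int_X|dF|\,d\xi.$$

Thus two random flips have little effect on a Lipschitz function, although one flip may have a large effect. The proof uses the standard Poincaré inequality for expanding graphs (see Ref. 14).

We now measure the effect of one flip. Put $\lambda=hN/96$. For a 1-Lipschitz function $F$ on $X$, let $M_F(\xi)$ be the $(N/2)$th smallest of the $N$ numbers $F(\xi^u)$. Define

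$$D_F=M_F-F,\qquad\Psi(F)=\int_Xe^{\lambda D_F}\,d\xi,\qquad\Psi^*(F)=\max\{\Psi(F),\Psi(-F)\}.$$

The idea of measuring a formula by its behavior on neighboring inputs goes back to Khrapchenko (Ref. 15). The next lemma is the main step.

**Lemma 4.4.** For 1-Lipschitz functions $F,F_1,F_2$ on $X$: (i) $\Psi(\min\{F_1,F_2\})\le\Psi(F_1)+\Psi(F_2)$; and (ii) $\Psi(F)\le30\,\Psi(-F)$.

Part (i) handles unions. Part (ii) shows that changing from unions to intersections costs only a constant factor. The balancing argument of Spira and Wegener (Refs. 16–17) then removes all dependence on the number of alternations.

**Lemma 4.5.** Let $F$ be a min–max expression with $L$ leaves, each a 1-Lipschitz function on $X$ with $\Psi^*\le60$. Then $\Psi^*(F)\le60L^{21}$.

A quasiconvex or quasiconcave constraint has bounded $\Psi^*$, whereas a function separating $X_0$ from $X_1$ by a fixed margin has exponentially large $\Psi^*$. This gives the lower bound.

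**Theorem 4.1.** There is an absolute constant $c>0$ with the following property. Let $\kappa\ge1$, let $\bar g$ be a normalized system, and consider the inclusions

$$P_n\subset\sigma(\bar g),\qquad\sigma(\bar g-\delta)\subset\eta_{\kappa\delta}(P_n).\tag{A}$$

Suppose that either

(i) each constraint is quasiconvex or quasiconcave, and (A) holds for one $\delta\in(0,1/(22\kappa)]$; or

(ii) $\bar g$ is admissible, and (A) holds for arbitrarily small $\delta>0$.

Then the size of $\bar g$ is at least $\frac12e^{cn/\kappa}$.

In case (i), the description need not be exact, and only a single right-hand-side perturbation is tested. Combining Theorem 4.1 with Theorem 3.1 and Lemma 4.1 gives the main result.

**Theorem 4.2.** There are absolute constants $c,C>0$ such that, for $n=110,165,220,\dots$ and every $\kappa\ge1$,

$$\tfrac12e^{cn/\kappa}\le L_\kappa(P_n)\le Cn^6e^{14n/\kappa}.$$

In particular, for $\kappa=\kappa(n)$, the size $L_\kappa(P_n)$ is polynomially bounded iff $n/\kappa=O(\log n)$.

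The defining expression for $P_n$ is 1-stable and uses only $n$ distinct constraints. The obstruction therefore lies in how the constraints must be combined.

Ref. 1 uses the Euclidean norm. If both the Lipschitz constants and the neighborhoods are Euclidean, dividing the constraints by $\sqrt n$ gives a normalized system satisfying (usc) with constant $\kappa\sqrt n$. The lower bound then becomes $\frac12e^{c\sqrt n/\kappa}$. We do not claim that this Euclidean exponent is sharp. Nor do we claim a lower bound from (lsc) alone, or when repeated subexpressions are counted only once.

## 5. Infinite Unions and Intersections

A finite-valued supremum of 1-Lipschitz quasiconvex functions is again 1-Lipschitz and quasiconvex. Theorem 4.1 therefore already allows each leaf to be an infinite intersection of such constraints. We now allow infinite index sets at every level.

Let $\Gamma_i\subset[0,1]^{m_i}$ be nonempty for $i=1,\dots,k$, and put $m=m_1+\dots+m_k$. Consider

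$$\sigma(\bar g)=\mathop{Q_1}_{\gamma_1\in\Gamma_1}\cdots\mathop{Q_k}_{\gamma_k\in\Gamma_k}\{x\in S\mid\bar g(x,\gamma)\le0\},$$

where each $Q_i$ is a union or an intersection. The corresponding infima and suprema need not be attained.

**Theorem 5.1.** Suppose that each $\bar g(\cdot,\gamma)$ is 1-Lipschitz and quasiconvex or quasiconcave, and that each $\bar g(x,\cdot)$ is $\Lambda$-Lipschitz, where $\Lambda>0$. If (A) holds for some $\kappa\ge1$ and $\delta\in(0,1/(22\kappa)]$, then

$$m\log(1+4\Lambda/\delta)\ge\frac{cn}{4\kappa}-\log2,$$

with $c$ as in Theorem 4.1.

For fixed $\kappa$, $\Lambda$, and $\delta$, the total dimension of the index sets must thus grow linearly with $n$, however many alternations are used.

## 6. Appendix

**Proof of Lemma 3.1.** For $\tau\in\{0,\dots,K-1\}^n$, put $p_i=2Ky_i-2\tau_i$. In the formula for $\phi$, replace the $i$th variable by $p_i$, its negation by $2-p_i$, AND by max, and OR by min. Call the result $H_\tau(y)$.

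Let $A=\{i\mid p_i<1\}$. Then

$$\{i\mid y_i\le0\}\subset A\subset\{i\mid y_i<1\}.$$

Every literal that is false at $A$ receives a value at least 1. By induction, so does every subformula that is false at $A$. If $\beta(y)\ge1$, then $\phi(A)=0$, and hence $H_\tau(y)\ge1$ for every $\tau$.

Say that $y$ *avoids* $\tau$ if $y_i\notin(\tau_i/K,(\tau_i+1)/K)$ for all $i$, that is, if no $p_i$ lies in $(0,2)$. In this case every true literal, and hence every true subformula, receives a value at most 0. If also $\beta(y)\le0$, then $\phi(A)=1$ and $H_\tau(y)\le0$.

It remains to find a small family $\mathcal T$ such that every $y$ avoids some member. Each $y_i$ excludes at most one value of $\tau_i$. It therefore suffices that every $\pi\in\{0,\dots,K-1\}^n$ differ in all coordinates from some $\tau\in\mathcal T$. For a fixed $\pi$, a uniformly random $\tau$ does so with probability $(1-1/K)^n\ge e^{-2n/K}$. With $T=\lceil n(\log K)e^{2n/K}\rceil$ independent choices, the probability of failure for some $\pi$ is at most

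$$K^n(1-e^{-2n/K})^T<K^n\exp(-Te^{-2n/K})\le1.$$

A suitable family therefore exists, and we take $H=\min_{\tau\in\mathcal T}H_\tau$. ∎

**Proof of Theorem 3.1.** **(i)** *Representation.* If $\kappa<9$, use the defining expression for $\beta$ with its leaves divided by $\kappa$. Its size is at most $n2^n\le ne^{14n/\kappa}$.

Let $\kappa\ge9$. Apply Lemma 3.1 with $K=\min\{n,\lfloor(\kappa-1)/4\rfloor\}\ge2$. For $k,l\in\{1,\dots,n\}$, form $H_{kl}$ by replacing each leaf $\alpha y_i+b$ of $H$ with

$$x_k+\alpha(x_i-x_k)+b(x_l-x_k).$$

For the two kinds of leaf, the sum of the absolute values of the coefficients is at most

$$2K+2a+(2K-2a-1)=4K-1$$

and

$$2K+(2a+2)+(2K-2a-1)=4K+1,$$

respectively. Both are at most $\kappa$. When $x_l>x_k$, we have

$$H_{kl}(x)=x_k+(x_l-x_k)H(y),\qquad y_i=\frac{x_i-x_k}{x_l-x_k}.$$

We claim that

$$\beta(x)=\min_k\max_lB_{kl}(x),\qquad B_{kl}(x)=\min\{x_l,\max\{x_k,H_{kl}(x)\}\}.\tag{B}$$

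Choose $k$ with $x_k=\beta(x)$, and let $l$ be arbitrary. If $x_l\le x_k$, then $B_{kl}\le x_k$. If $x_l>x_k$, then $\beta(y)=0$, so $H_{kl}\le x_k$ and again $B_{kl}\le x_k$. Thus the right side of (B) is at most $\beta(x)$.

Now let $k$ be arbitrary, and choose $l$ with $x_l=\beta(x)$. If $x_k\ge x_l$, then $B_{kl}=x_l$. If $x_k<x_l$, then $\beta(y)=1$, so $H_{kl}\ge x_l$ and again $B_{kl}=x_l$. This proves (B).

Dividing all leaves of (B) by $\kappa$ gives a normalized system with reduced function $\beta/\kappa$. Since $\lfloor(\kappa-1)/4\rfloor\ge\kappa/7$ for $\kappa\ge9$, we have $2n/K\le2+14n/\kappa$. Also $\log K\le n/e$. Hence

$$T=\lceil n(\log K)e^{2n/K}\rceil\le(1+en^2)e^{14n/\kappa}\le3n^2e^{14n/\kappa}.$$

The size is at most $n^2(2+sT)\le4n^4s\,e^{14n/\kappa}$.

**(ii)** *Stability.* Let $\rho(g,\bar g)\le\delta\le1/\kappa$. The reduced functions differ by at most $\delta$, so

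$$\{x\in S\mid\beta(x)\le-\kappa\delta\}\subset\sigma(g)\subset\{x\in S\mid\beta(x)\le\kappa\delta\}.$$

For $x\in S$, put $x_i'=\max\{x_i-\kappa\delta,-1\}$. Then $x'\in S$, $\|x'-x\|\le\kappa\delta$, and

$$\beta(x')=\max\{\beta(x)-\kappa\delta,-1\}.$$

Thus $x\in\sigma(g)$ implies $x'\in P(\phi)$, which gives (usc). Likewise, $x\in P(\phi)$ implies $x'\in\sigma(g)$, which gives (lsc). ∎

**Proof of Lemma 4.1.** The zero selection is even and $\phi_n(\varnothing)=0$, so $\phi_n$ is nonconstant. For an input $A$, let $A_i=\{a\mid(i,a)\in A\}$. Consider three conditions:

(a) every $A_i$ is nonempty;

(b) the selection $j_i=\min A_i$ is even, where $\min\varnothing=0$;

(c) for some $i$, two selections in $\prod_{i'}A_{i'}$ differ only in group $i$ and have different parities.

Assume (a). If (c) holds, an even selection is available. If (c) fails, all available selections have the same parity, since one can pass between them by changing one group at a time. Hence $\phi_n(A)=1$ iff (a) holds together with (b) or (c).

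Condition (a) has a formula with $n$ leaves. Each $r_v$ depends on four groups, so (b) is a parity condition on $N$ Boolean functions of at most 44 inputs each. The usual recursion by halves computes the parity of $N$ bits with $O(N^2)$ leaves. Thus (b) requires $O(N^2)$ leaves.

Finally, $j_i$ occurs in at most two of the terms $r_v$, and these involve at most seven groups. In the presence of (a), condition (c) is therefore an OR of $|I|$ functions of at most 77 inputs each. It requires $O(N)$ leaves. ∎

**Proof of Lemma 4.2.** Let $j$ be any selection with $x(\xi)_{i,j_i}\le1/22$ for all $i$. Choose real representatives $\tilde\xi_i$ with $|\tilde\xi_i-j_i/11|\le1/11$. The number $2\tilde\xi_v-(\partial\tilde\xi)_v$ is an integer, and it lies within $5/11<1/2$ of $[2j_v-(\partial j)_v]/11$. It therefore equals $r_v(j)$. Summing gives

$$\sum_{v\in V}r_v(j)=2\sum_{v\in V}\tilde\xi_v.$$

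So $j$ is even iff $\xi\in X_0$.

For $\xi\in X_1$, it follows that every even selection has a coordinate exceeding $1/22$. For $\xi\in X_0$, choose each $j_i/11$ nearest to $\xi_i$ in $\mathbb T$. Then $x(\xi)_{i,j_i}\le0$ for all $i$, and $j$ is even. ∎

**Proof of Lemma 4.3.** Every function $\psi:V\to\mathbb R$ satisfies

$$\mathbb E_{u,v}|\psi(u)-\psi(v)|\le\frac2{hN}\sum_{uv\in E}|\psi(u)-\psi(v)|.$$

For the indicator of a set $U$, the left side is $2|U|(N-|U|)/N^2$, and the inequality follows from expansion. The general case follows by integrating over the level sets of $\psi$.

Apply this to $\psi(u)=F(\xi^u)$ and integrate over $\xi$. Translation invariance gives

$$\mathbb E_{u,v}\int|F(\xi^{uv})-F(\xi)|\,d\xi\le\frac2{hN}\sum_{uv\in E}\int|F(\xi^{uv})-F(\xi)|\,d\xi.$$

For an edge $e$ from $u$ to $v$, let $w^e\in W$ have entry $1$ at $e$, $-1/2$ at $u$, $1/2$ at $v$, and zero elsewhere. The path $\xi+tw^e$, $0\le t\le1$, stays in $X$ and ends at $\xi^{uv}$. By Fubini's theorem and translation invariance,

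$$\int|F(\xi^{uv})-F(\xi)|\,d\xi\le\int_0^1\!\!\int|dF(\xi+tw^e)\,w^e|\,d\xi\,dt=\int|dF(\xi)\,w^e|\,d\xi.$$

Since the graph is 3-regular, $\|\sum_e\pm w^e\|\le3/2$ for every choice of signs. Choosing the signs of the numbers $dF(\xi)w^e$, we obtain

$$\sum_e|dF(\xi)\,w^e|\le\tfrac32|dF(\xi)|.$$

The last three displays prove the lemma. ∎

**Proof of Lemma 4.4.** **(i)** Let $F=\min\{F_1,F_2\}$. Given $\xi$, choose $i$ with $F(\xi)=F_i(\xi)$. Since $F\le F_i$ everywhere, $M_F(\xi)\le M_{F_i}(\xi)$. Hence $D_F(\xi)\le D_{F_i}(\xi)$. Thus $e^{\lambda D_F}\le e^{\lambda D_{F_1}}+e^{\lambda D_{F_2}}$ pointwise, and we integrate.

**(ii)** An order statistic of 1-Lipschitz functions is 1-Lipschitz, so $D_F$ is 2-Lipschitz. The weight $\omega=e^{\lambda D_F}$ therefore satisfies $|d\omega|\le2\lambda\omega$ almost everywhere.

Let $\theta(z)=\max\{0,1-|z|\}$, so that $\int\theta=1$ and $\int|\theta'|=2$. For real $z$, define the Lipschitz function

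$$R_z(\xi)=\omega(\xi)\,\theta(z-\lambda F(\xi)).$$

For almost every $(\xi,z)$,

$$|dR_z|\le2\lambda\omega\,\theta(z-\lambda F)+\lambda\omega\,|\theta'(z-\lambda F)|.$$

Consequently $\int|dR_z(\xi)|\,dz\le4\lambda\omega(\xi)$ for almost every $\xi$. Apply Lemma 4.3 to each $R_z$ and integrate over $z$:

$$\mathbb E_{u,v}\int_X\int_{\mathbb R}|R_z(\xi^{uv})-R_z(\xi)|\,dz\,d\xi\le\frac{12\lambda}{hN}\Psi(F)=\frac18\Psi(F).\tag{C}$$

Call $(\xi,u,v)$ *bad* if $F(\xi^{uv})>F(\xi)+2/\lambda$. For a bad triple, the functions $z\mapsto R_z(\xi^{uv})$ and $z\mapsto R_z(\xi)$ have disjoint supports. The inner integral in (C) is then at least $\omega(\xi)$.

Draw $\xi$ with density $\omega/\Psi(F)$, and draw $u,v$ uniformly and independently. By (C), the triple is bad with probability at most $1/8$. By Markov's inequality, the probability that $(\xi,u)$ has at least $N/2$ bad choices of $v$ is at most $1/4$. On the other hand, $F(\xi^u)\ge M_F(\xi)$ with probability at least $1/2$. Hence, with probability at least $1/4$, we have both $F(\xi^u)\ge M_F(\xi)$ and fewer than $N/2$ bad choices of $v$.

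For such a pair $(\xi,u)$, fewer than $N/2$ of the numbers $-F(\xi^{uv})$ lie below $-F(\xi)-2/\lambda$. Thus $M_{-F}(\xi^u)\ge-F(\xi)-2/\lambda$, and

$$D_{-F}(\xi^u)=M_{-F}(\xi^u)+F(\xi^u)\ge D_F(\xi)-2/\lambda.$$

Using translation invariance and keeping only these pairs, we get

$$\Psi(-F)=\mathbb E_u\int e^{\lambda D_{-F}(\xi^u)}\,d\xi\ge\frac{\Psi(F)}{4e^2}.$$

Since $4e^2<30$, part (ii) follows. ∎

**Proof of Lemma 4.5.** By Lemma 4.4(ii), $\Psi^*(F)\le30\Psi(F)$. Also $\Psi^*(-F)=\Psi^*(F)$. Together with Lemma 4.4(i), these facts give

$$\Psi^*(\min\{F_1,F_2\}),\ \Psi^*(\max\{F_1,F_2\})\ \le\ 60\max\{\Psi^*(F_1),\Psi^*(F_2)\}.\tag{D}$$

We may take the tree to be binary without changing its leaves. We use induction on $L$, the case $L=1$ being the hypothesis.

For $L\ge2$, descend from the root, always to a child with the most leaves, until at most $2L/3$ leaves remain. The subexpression $F_0$ so reached has at least $L/3$ leaves.

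Let $F_-$ and $F_+$ result from replacing $F_0$ by $-\infty$ and $+\infty$. At a fixed point of $X$, the value of the whole expression is obtained from that of $F_0$ by successive minima and maxima with constants. Such a composition is a truncation to an interval, so

$$F=\max\{F_-,\min\{F_0,F_+\}\}.$$

After the infinite constants are eliminated, $F_-$ is either $-\infty$ or an expression with at most $2L/3$ of the original leaves. The same holds for $F_+$, with $+\infty$. An infinite term may be omitted from the displayed identity. At most two applications of (D), with the induction hypothesis, give

$$\Psi^*(F)\le3600\cdot60\,(2L/3)^{21}\le60L^{21},$$

because $(3/2)^{21}>3600$. ∎

**Proof of Theorem 4.1.** Take $\delta$ satisfying (A) with $t=22\kappa\delta\le1$. In case (ii), $\delta$ will be chosen small as specified below. Define

$$F_\gamma(\xi)=\bar g_\gamma(t\,x(\xi))/t,\qquad F(\xi)=G(t\,x(\xi))/t.$$

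These functions are 1-Lipschitz on $X$, and $F$ is a min–max expression with leaves $F_\gamma$.

**(i)** *The leaves.* Suppose that $\bar g_\gamma$ is quasiconcave. Fix $\xi$, and let

$$U=\{u\in V\mid F_\gamma(\xi^u)\ge M_{F_\gamma}(\xi)\},\qquad\text{so that}\quad|U|\ge N/2.$$

Let $\hat x$ be the average of the points $x(\xi^u)$, $u\in U$. Each $x(\xi^u)$ differs from $x(\xi)$ only in group $u$, and there by at most $1/2$. Hence $\|\hat x-x(\xi)\|\le1/N$. Quasiconcavity and the Lipschitz condition give

$$M_{F_\gamma}(\xi)\le\bar g_\gamma(t\hat x)/t\le F_\gamma(\xi)+1/N.$$

Thus $D_{F_\gamma}\le1/N$ and $\Psi(F_\gamma)\le e^{1/96}<2$. If $\bar g_\gamma$ is quasiconvex, the same argument gives $\Psi(-F_\gamma)<2$.

Suppose that $\bar g_\gamma$ is differentiable at the origin. For small $t$, the function $\bar g_\gamma(t\,\cdot)/t$ is uniformly within $1/(2N)$ on $S$ of a 1-Lipschitz affine function. Applying the preceding estimate to that affine function gives $D_{F_\gamma}\le2/N$, so $\Psi(F_\gamma)\le e^{1/48}<2$. There are finitely many leaves, so in case (ii) one sufficiently small $\delta$ serves for all of them.

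By Lemma 4.4(ii), every leaf satisfies $\Psi^*(F_\gamma)\le60$.

**(ii)** *The root.* If $\xi\in X_0$, Lemma 4.2 gives $t\,x(\xi)\in P_n\subset\sigma(\bar g)$. Hence $F(\xi)\le0$.

If $\xi\in X_1$, then, since $\beta$ is 1-Lipschitz and nonpositive on $P_n$,

$$\operatorname{dist}(t\,x(\xi),P_n)\ge\beta(t\,x(\xi))>t/22=\kappa\delta.$$

By (A), $G(t\,x(\xi))>\delta$, that is, $F(\xi)>1/(22\kappa)$.

Every flip takes $X_0$ to $X_1$, so $D_F\ge1/(22\kappa)$ throughout $X_0$. If $L$ is the size of the system, Lemma 4.5 now yields

$$\tfrac12e^{\lambda/(22\kappa)}\le\Psi(F)\le60L^{21}.$$

Here $\lambda/22=hn/58080$ and $120^{1/21}<2$. The theorem follows with $c=h/(21\cdot58080)$. No attempt has been made to optimize this constant. ∎

**Proof of Theorem 4.2.** An admissible $\kappa$-stable description satisfies (A) for all small $\delta$, so Theorem 4.1(ii) gives the lower bound. The system of Theorem 3.1 is admissible, and Lemma 4.1 allows $s=O(n^2)$. This gives the upper bound. ∎

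**Proof of Theorem 5.1.** Let $G$ be the iterated inf–sup function. Induction on the number of operations gives, without any attainment assumption,

$$x\in\sigma(\bar g)\Rightarrow G(x)\le0,\qquad G(x)<\delta\Rightarrow x\in\sigma(\bar g-\delta).$$

Put $\epsilon=\delta/4$ and $q=\lceil\Lambda/\epsilon\rceil$. Partition $[0,1]^{m_i}$ into $q^{m_i}$ cubes of side $1/q$. In each cube that meets $\Gamma_i$, choose one point of $\Gamma_i$ as representative. Replacing all indices by their representatives changes $\bar g(x,\gamma)$ by at most $\epsilon$. Hence the min–max function $G'$ taken over the representatives satisfies $|G'-G|\le\epsilon$.

Let $g'$ be the finite system with constraints $\bar g(\cdot,\gamma)-\epsilon$ at the representatives. It has size at most $q^m$ and reduced function $G'-\epsilon\le G$. Therefore $P_n\subset\sigma(g')$.

If $x\in\sigma(g'-\epsilon)$, then $G'(x)\le2\epsilon$, so $G(x)\le3\epsilon<\delta$. By (A),

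$$\sigma(g'-\epsilon)\subset\eta_{\kappa\delta}(P_n)=\eta_{4\kappa\epsilon}(P_n).$$

Theorem 4.1(i) applies to $g'$ with $4\kappa$ and $\epsilon$ in place of $\kappa$ and $\delta$. It gives

$$(1+4\Lambda/\delta)^m\ge q^m\ge\tfrac12e^{cn/(4\kappa)},$$

and we take logarithms. ∎

## References

1. Greenberg, H. J., and Pierskalla, W. P., *Stability Theorems for Infinitely Constrained Mathematical Programs*, Journal of Optimization Theory and Applications, Vol. 16, Nos. 5/6, 1975.
2. Evans, J. P., and Gould, F. J., *Stability in Nonlinear Programming*, Operations Research, Vol. 18, pp. 107–118, 1970.
3. Hoffman, A. J., *On Approximate Solutions of Systems of Linear Inequalities*, Journal of Research of the National Bureau of Standards, Vol. 49, pp. 263–265, 1952.
4. Robinson, S. M., *Some Continuity Properties of Polyhedral Multifunctions*, Mathematical Programming Study, Vol. 14, pp. 206–214, 1981.
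5. Cánovas, M. J., López, M. A., Mordukhovich, B. S., and Parra, J., *Quantitative Stability of Linear Infinite Inequality Systems under Block Perturbations with Applications to Convex Systems*, arXiv:1102.2032, 2011.
6. Raz, R., and Wigderson, A., *Monotone Circuits for Matching Require Linear Depth*, Journal of the ACM, Vol. 39, pp. 736–744, 1992.
7. Göös, M., and Pitassi, T., *Communication Lower Bounds via Critical Block Sensitivity*, Proceedings of the ACM Symposium on Theory of Computing, 2014; arXiv:1311.2355.
8. Pitassi, T., and Robere, R., *Strongly Exponential Lower Bounds for Monotone Computation*, Proceedings of the ACM Symposium on Theory of Computing, 2017.
9. Ikenmeyer, C., Komarath, B., Lenzen, C., Lysikov, V., Mokhov, A., and Sreenivasaiah, K., *On the Complexity of Hazard-Free Circuits*, arXiv:1711.01904, 2018.
10. Berkowitz, S. J., *On Some Relationships Between Monotone and Non-Monotone Circuit Complexity*, University of Toronto, Technical Report, 1982.
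11. Hrubeš, P., *On ε-Sensitive Monotone Computations*, Computational Complexity, Vol. 29, 2020.
12. Bar-Yossef, Z., Jayram, T. S., Kumar, R., and Sivakumar, D., *An Information Statistics Approach to Data Stream and Communication Complexity*, Journal of Computer and System Sciences, Vol. 68, pp. 702–732, 2004.
13. Bollobás, B., *The Isoperimetric Number of Random Regular Graphs*, European Journal of Combinatorics, Vol. 9, pp. 241–244, 1988.
14. Hoory, S., Linial, N., and Wigderson, A., *Expander Graphs and Their Applications*, Bulletin of the American Mathematical Society, Vol. 43, pp. 439–561, 2006.
15. Khrapchenko, V. M., *Complexity of the Realization of a Linear Function in the Class of Π-Circuits*, Mathematical Notes, Vol. 9, pp. 21–23, 1971.
16. Spira, P. M., *On Time-Hardware Complexity Tradeoffs for Boolean Functions*, Proceedings of the Fourth Hawaii International Conference on System Sciences, pp. 525–527, 1971.
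17. Wegener, I., *Relating Monotone Formula Size and Monotone Depth of Boolean Functions*, Information Processing Letters, Vol. 16, pp. 41–42, 1983.
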